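# The Limits of Invertibility for Sliced Wasserstein Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sliced Wasserstein kernel has an explicit, injective feature map, and it has been proposed to carry cluster centroids and discriminant directions back through this map to probability densities. We study how far this can be done exactly. For digital images in any dimension $d\ge2$, we prove that a centroid has a pre-image if and only if all images in the cluster are translated and dilated copies of one image. Unless the data are of this kind, each principal axis or discriminant line through their mean contains at most four points with a pre-image. Smooth densities behave differently. We show that every Sliced Wasserstein geodesic between compactly supported planar distributions comes from two commuting pencils of self-adjoint operators. Conversely, we use commuting matrix pencils to build infinite-dimensional convex sets on which the inversion is exact.

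## 1. Introduction

Histograms, co-occurrence matrices and normalized images are probability distributions, and optimal transport compares them in a way that respects their geometry. Rabin et al. [12] and Bonneel et al. [3] made this comparison cheap by averaging one-dimensional transport costs over projections. Kolouri, Zou and Rohde [8] proved that the resulting Sliced Wasserstein distance yields positive definite kernels. Their feature map, the Radon cumulative distribution transform [7], has an explicit inverse. On this basis they interpret kernel $k$-means centroids as barycenters, and they suggest displaying a linear classifier by inverting points along its normal direction.

The inverse is defined on the image of the feature map, where its stability has been studied most recently by Letrouit and Mérigot [9]. Linear operations, however, can leave that image. Bonneel et al. [3] showed that averaging slice by slice works for translates and dilates, and noted that in general it need not produce a Radon transform. Kitagawa and Takatsu [6] and Park and Slepčev [11] showed that the Sliced Wasserstein space is not geodesic, so the image is not convex. In the other direction, Hopper [5] found Sliced Wasserstein geodesics that are not Wasserstein geodesics. For the different embedding given by linear optimal transport, Aldroubi et al. [2] identified a special role for translations and dilations. These works give examples of success and of failure, but they do not say for which data the inversion succeeds.

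Here we answer this question completely for digital images, the type of data used in the experiments of [8]. Translations and dilations turn out to be the only case, whatever the cluster size, weights, resolution, dimension or template (Theorem 4). We then show that this rigidity does not extend to smooth densities. In the plane the exceptions are governed by noncommuting operators (Theorems 7 and 8).

**Paper organization.** Section 2 fixes notation and recalls the range conditions of the Radon transform. Section 3 proves the main theorem, and Section 4 applies it to $k$-means, PCA and SVM. Section 5 treats general distributions, and Section 6 discusses what remains open.

## 2. Background

### 2.1 The Sliced Wasserstein feature map

Throughout, $d\ge2$, all probability measures have finite second moment, and $U$ is uniform on $(0,1)$.

**Definition 1.** For a probability measure $\mu$ on $\mathbb R^d$ and $\theta\in\mathbb R^d$, let
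$$F_\mu(\theta,p)=\mu\{x:\theta\cdot x\le p\},\qquad Q_\mu(\theta,u)=\min\{p:F_\mu(\theta,p)\ge u\}.$$
We call $Q_\mu$ the *feature* of $\mu$. The Sliced Wasserstein distance is $SW(\mu,\nu)=\|Q_\mu-Q_\nu\|$, where the norm is that of $L^2(\mathbb S^{d-1}\times(0,1))$ with the uniform probability measure.

The map $\phi_\sigma$ of [8] depends on a template density $\sigma$. Up to the normalization of the sphere, the substitution $u=F_\sigma(\theta,t)$ is a linear isometry that takes $\phi_\sigma(\mu)$ to $Q_\mu-Q_\sigma$. We may therefore work with $Q_\mu$. Since the distance is Hilbertian, its geodesics are exactly the line segments that consist of features.

The function $\theta\mapsto Q_\mu(\theta,\cdot)\in L^2(0,1)$ is continuous and positively homogeneous. Hence a linear identity between features holds for every $\theta$ as soon as it holds almost everywhere.

**Definition 2.** A *digital image* is a probability density that is constant on each cell of a finite axis-parallel grid and zero outside it. Grids may be nonuniform and may differ between images. Two measures are *homothetic* if one is the image of the other under $x\mapsto\alpha x+b$ with $\alpha>0$. A *centroid* is a finite sum $\sum_i\lambda_iQ_{\mu_i}$ with $\lambda_i>0$ and $\sum_i\lambda_i=1$. A *pre-image* of a function $R$ is a probability measure $\eta$ with $Q_\eta=R$.

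The homothety $x\mapsto\alpha x+b$ changes $Q_\mu$ into $\alpha Q_\mu+\theta\cdot b$.

### 2.2 The range of the Radon transform

**Definition 3.** A linear combination $R$ of features of compactly supported measures is *consistent* if, for every $n\ge0$, the function $\theta\mapsto\int_0^1R(\theta,u)^n\,du$ is a homogeneous polynomial of degree $n$.

These are the Helgason–Ludwig conditions [4, 10]. They hold if $R$ has a pre-image $\eta$, because the integral then equals $\int(\theta\cdot x)^n\,d\eta$. They also hold if the laws of $R(\theta,U)$ are merely the projections of a compactly supported signed measure. In Section 5 we need the following converse [4, Chapter I, §2].

**Theorem 1 (Helgason).** *Let $g\in C^\infty(\mathbb S^1\times\mathbb R)$ vanish for $|p|\ge M$ and satisfy $g(-\theta,-p)=g(\theta,p)$. Suppose that for every $n\ge0$, $\int p^ng(\theta,p)\,dp$ is the restriction of a homogeneous polynomial of degree $n$. Then $g$ is the Radon transform of a smooth function supported in the disc of radius $M$.*

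### 2.3 Monotone couplings

If $X\sim\mu$ and $Y\sim\nu$, then
$$\mathbb E[(\theta\cdot X)(\theta\cdot Y)]\le\int_0^1Q_\mu(\theta,u)Q_\nu(\theta,u)\,du,\tag{1}$$
and equality forces the support of $(\theta\cdot X,\theta\cdot Y)$ to be monotone [13, Chapter 2]. Monotonicity in all directions has the following elementary consequence.

**Lemma 1.** *Let $\Gamma\subset\mathbb R^d\times\mathbb R^d$ satisfy $[\theta\cdot(x-x')][\theta\cdot(y-y')]\ge0$ for all $(x,y),(x',y')\in\Gamma$ and all $\theta$. If the points $x$ do not all lie on a line, then $y=\alpha x+b$ on $\Gamma$ for some $\alpha\ge0$ and $b\in\mathbb R^d$.*

*Proof.* If $x\ne x'$, the hypothesis makes $y-y'$ a nonnegative multiple of $x-x'$. For three non-collinear points $x$ the three multiples agree, since the differences sum to zero. Fix such a triple, which determines $\alpha$ and $b$. Every point $x$ forms a non-collinear triple with two of its members. ∎

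## 3. Centroids of Digital Images

The proof of the main theorem has three steps. We first show that a quantile average of splines is a spline only in trivial cases. We then show that consistency forces the slices of a centroid to be splines. Finally, we assemble the slices into one coupling.

**Definition 4.** A *spline* is a distribution function of the form $F(p)=\sum_jc_j(p-p_j)_+^d$, with finitely many terms. A *separating level* of $F$ is a value $F(p)$ with $F'(p)=0$. The spline is *regular* if, whenever $F'(p)=0$, there is $c\ge0$ such that $F(p+s)=F(p)+cs^d$ for all small $s\ge0$.

A spline is $C^1$ and has finitely many separating levels, among them $0$ and $1$. We begin with the one-dimensional statement.

**Theorem 2.** *Let $F_1,\dots,F_k$ be regular splines with quantile functions $Q_i$, and let $\lambda_i>0$. Suppose that $Q_0=\sum_i\lambda_iQ_i$ is the quantile function of a spline $F_0$. Then $F_1,\dots,F_k$ have the same separating levels. Between two consecutive ones, $Q_i=\alpha_iQ_0+\beta_i$ for constants $\alpha_i>0$ and $\beta_i$.*

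*Proof.* Let $u_0<1$ be a separating level of all of $F_1,\dots,F_k$, for example $u_0=0$. Apply regularity at the largest $p_i$ with $F_i(p_i)=u_0$. For $u$ slightly above $u_0$ this gives $Q_i(u)=p_i+\gamma_i(u-u_0)^{1/d}$ with $\gamma_i>0$. So identities $Q_i=\alpha_iQ_0+\beta_i$ with $\alpha_i>0$ hold there. Let $(u_0,u_1)$ be the largest interval on which they all hold.

Replace $Q_i$ by $(Q_i-\beta_i)/\alpha_i$ and $\lambda_i$ by $w_i=\lambda_i\alpha_i$. Then $w_i>0$, $\sum_iw_i=1$, and still $Q_0=\sum_iw_iQ_i$. Translate so that $Q_0(u_1-)=0$. The splines $F_0,\dots,F_k$ now agree just to the left of $0$. Hence near $0$,
$$F_i(p)=u_1+P(p)+c_i\,p_+^d\qquad(0\le i\le k),$$
with one polynomial $P$ satisfying $P(0)=0$.

Suppose that $a=P'(0)>0$. Let $x(c,s)$ be the analytic solution of $P(x)+cx^d=s$ with $x(c,0)=0$. For small $s>0$ we have $Q_i(u_1+s)=x(c_i,s)$, and so
$$x(c_0,s)=\sum_iw_i\,x(c_i,s).\tag{2}$$
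By Lagrange inversion, the coefficient of $s^n$ in $x(c,s)$ is the coefficient of $x^{n-1}$ in
$$\frac1n\Big(\frac{P(x)}x+cx^{d-1}\Big)^{-n}.$$
For $n=1+r(d-1)$ this is a polynomial in $c$ of degree exactly $r$, with leading coefficient $\frac1n\binom{-n}{r}a^{-n-r}$. Comparing coefficients in (2) for $r=1$ and $r=2$ gives
$$c_0=\sum_iw_ic_i,\qquad c_0^2=\sum_iw_ic_i^2.$$
Thus $\sum_iw_i(c_i-c_0)^2=0$, and all $c_i$ are equal. The identities then continue beyond $u_1$, a contradiction.

Therefore $P'(0)=0$, and $u_1$ is a separating level of every $F_i$. Inside $(u_0,u_1)$ the separating levels agree because the normalized splines agree. If $u_1<1$, we repeat the argument from $u_1$. This ends after finitely many steps. ∎

### 3.1 The linear span of digital images

If $\mu$ is a digital image and $e_l$ is a coordinate vector, then $Q_\mu(e_l,\cdot)$ is piecewise affine with positive slopes. We call a real linear combination $R$ of such features *nondegenerate* if, for each $l$, none of the slopes of $R(e_l,\cdot)$ is zero. Every centroid of digital images is nondegenerate.

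**Theorem 3.** *Let $R$ be a nondegenerate, consistent linear combination of features of digital images. Whenever all coordinates of $\theta$ are nonzero, the distribution function of $R(\theta,U)$ is a spline. Moreover, any pre-image of $R$ is a digital image.*

*Proof.* By consistency, there is a linear functional $\Lambda$ on polynomials in $x\in\mathbb R^d$ such that
$$\Lambda[g(\theta\cdot x)]=\int_0^1g(R(\theta,u))\,du\tag{3}$$
for every polynomial $g$ in one variable. We identify $\Lambda$ by looking at directions close to the axes.

Partition $[0,1]$ at the levels $F_\mu(e_1,p)$, where $\mu$ ranges over the images in $R$ and $\{x_1=p\}$ ranges over the grid hyperplanes of $\mu$. Let $u'<u''$ be consecutive levels. Fix $\omega\perp e_1$, put $\theta_\tau=e_1+\tau\omega$, and let $M$ bound $|\omega\cdot x|$ on all the grids.

Consider one image $\mu$. On $(u',u'')$ the function $Q_\mu(e_1,\cdot)$ equals an affine function $L$ of slope $\kappa>0$. Choose $C$ so that $\kappa C>2M$ for every image. We claim that for small $\tau>0$,
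$$
\begin{aligned}
Q_\mu(\theta_\tau,u)&=L(u)+\tau\beta, && u'+C\tau<u<u''-C\tau,\\
Q_\mu(\theta_\tau,u'+\tau r)&=L(u')+\tau h_-(r), && 0<r\le C,\\
Q_\mu(\theta_\tau,u''-\tau r)&=L(u'')+\tau h_+(r), && 0<r\le C,
\end{aligned}\tag{4}
$$
where the constant $\beta$ and the bounded functions $h_\pm$ do not depend on $\tau$.

To see this, note that $|Q_\mu(\theta_\tau,u)-L(u)|\le M\tau$. In the first range, the quantile hyperplane therefore meets the grid only inside the slab $L(u')<x_1<L(u'')$. The density does not depend on $x_1$ in that slab. So $F_\mu(\theta_\tau,p)-F_\mu(e_1,p)$ is a constant multiple of $\tau$ there, which gives the first line.

For the other two lines, let $p_0$ be $L(u')$ or $L(u'')$. Let $\rho_-(y)$ and $\rho_+(y)$, with $y\perp e_1$, be the densities just to the left and right of $x_1=p_0$. For bounded $s$ and small $\tau$,
$$F_\mu(\theta_\tau,p_0+\tau s)=F_\mu(e_1,p_0)+\tau\int\big[\rho_+(y)(s-\omega\cdot y)_+-\rho_-(y)(\omega\cdot y-s)_+\big]dy.$$
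The integral does not depend on $\tau$. Taking its generalized inverse in $s$ proves the claim.

By linearity, (4) also holds for $R$, now with an affine function $L$ of some slope $\kappa\ne0$. Write $p'=L(u')$ and $p''=L(u'')$. For a polynomial $g$,
$$
\begin{aligned}
\int_{u'}^{u''}g'(R(\theta_\tau,u))\,du={}&\frac{g(p''+\tau(\beta-\kappa C))-g(p'+\tau(\beta+\kappa C))}{\kappa}\\
&+\tau\int_0^C\big[g'(p'+\tau h_-(r))+g'(p''+\tau h_+(r))\big]dr.
\end{aligned}
$$
The coefficient of $\tau^n$ on the right is a linear combination of $g^{(n)}(p')$ and $g^{(n)}(p'')$. Let $Z_1$ be the finite set of all the points $p',p''$. It does not depend on $\omega$. Summing over the partition and using (3), we obtain
$$\Lambda\big[g^{(n+1)}(x_1)(\omega\cdot x)^n\big]=0\quad\text{whenever } g^{(n)}\text{ vanishes on }Z_1.$$
The powers $(\omega\cdot x)^n$ span the polynomials in $x_2,\dots,x_d$. Hence $\Lambda[\partial_1(\Pi_1P)]=0$ for every polynomial $P$, where $\Pi_1=\prod_{z\in Z_1}(x_1-z)$.

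The same argument gives sets $Z_l$ and polynomials $\Pi_l(x_l)$ for the other axes. The functional $P\mapsto\Lambda[\partial_1\cdots\partial_dP]$ thus vanishes on the ideal generated by $\Pi_1,\dots,\Pi_d$. This is the ideal of polynomials vanishing on $Z=Z_1\times\dots\times Z_d$. So there are numbers $c_v$ with
$$(-1)^d\Lambda[\partial_1\cdots\partial_dP]=\sum_{v\in Z}c_vP(v).\tag{5}$$

Let $m_\theta$ be the law of $R(\theta,U)$, and take $P=g(\theta\cdot x)$ in (5). Compactly supported distributions are determined by their moments, so
$$\theta_1\cdots\theta_d\;\partial_p^d m_\theta=\sum_vc_v\delta_{\theta\cdot v}.$$
Integrating $d+1$ times proves the first assertion.

If $R=Q_\eta$, then $\eta$ is compactly supported and (5) reads $\partial_1\cdots\partial_d\eta=\sum_vc_v\delta_v$. Convolving with the indicator of the positive orthant shows that $\eta$ has density $\sum_vc_v\mathbf 1_{v+\mathbb R_+^d}$. Hence $\eta$ is a digital image. ∎

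### 3.2 Invertible centroids

We can now state the main result.

**Theorem 4.** *Let $R=\sum_{i=1}^k\lambda_iQ_{\mu_i}$ be a centroid of digital images on $\mathbb R^d$, $d\ge2$. The following are equivalent:*

1. *$R$ has a pre-image;*
2. *$R$ is consistent;*
3. *$\mu_1,\dots,\mu_k$ are homothetic.*

*Proof.* The implications $3\Rightarrow1\Rightarrow2$ follow from Section 2. Assume that $R$ is consistent.

Choose a nonempty open set $\Theta$ of vectors $\theta$ on which the grid vertices of each image have distinct projections in a fixed order. Every $\theta\in\Theta$ has nonzero coordinates. By Theorem 3, applied to $R$ and to each $Q_{\mu_i}$, the corresponding distribution functions are splines.

The splines $F_{\mu_i}(\theta,\cdot)$ are regular. Indeed, the derivative vanishes at $p$ exactly when the hyperplane $\theta\cdot x=p$ misses the interior of every occupied cell. Moving it to $p+s$ then cuts a simplex of volume $s^d/(d!\,|\theta_1\cdots\theta_d|)$ from each occupied cell whose lowest vertex lies on it, and nothing else.

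These separating hyperplanes divide the occupied cells of $\mu_i$ into an ordered list of groups, which is the same for all $\theta\in\Theta$. Let $\mu_i^j$ be the normalized restriction of $\mu_i$ to the $j$th group. By Theorem 2, the number of groups and their masses do not depend on $i$. Also, the projection of $\mu_i^j$ is the image of the projection of $\mu_1^j$ under an increasing affine map $p\mapsto\alpha p+\beta$.

We determine how this map depends on $\theta\in\Theta$. Let $c_i$ be the density of $\mu_i^j$ on the cell with the lowest vertex. Comparing the two projections at their left endpoints gives $c_i\alpha^d=c_1$, so $\alpha=\alpha_i^j$ is constant. Comparing their means gives $\beta=\theta\cdot b_i^j$ for a fixed vector $b_i^j$. Moments are polynomial in $\theta$ and $\Theta$ is open, so $\mu_i^j$ is the image of $\mu_1^j$ under $x\mapsto\alpha_i^jx+b_i^j$.

Let $X_1\sim\mu_1$, and put $X_i=\alpha_i^jX_1+b_i^j$ when $X_1$ lies in the $j$th group. Then $X_i\sim\mu_i$. For $\theta\in\Theta$, the vector $(\theta\cdot X_i)_i$ has the same law as $(Q_{\mu_i}(\theta,U))_i$. Consider
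$$D(\theta)=\int_0^1R(\theta,u)^2\,du-\mathbb E\Big(\theta\cdot\sum_i\lambda_iX_i\Big)^2.$$
By consistency, $D$ is a quadratic form. It vanishes on $\Theta$, and hence everywhere. On the other hand,
$$D(\theta)=\sum_{i,l}\lambda_i\lambda_l\Big(\int_0^1Q_{\mu_i}Q_{\mu_l}\,du-\mathbb E[(\theta\cdot X_i)(\theta\cdot X_l)]\Big),$$
and every term is nonnegative by (1). So $(X_1,X_i)$ attains equality in (1) for every $\theta$. Lemma 1, applied to its support, gives $X_i=\alpha X_1+b$. Since $\mu_i$ has a density, $\alpha>0$. ∎

**Corollary 1.** *Two digital images are joined by a Sliced Wasserstein geodesic if and only if they are homothetic.*

Positivity of the weights cannot be dropped in Theorem 4. Place three tiny equal squares near three non-collinear points of the plane, and give each square two nearby positions. This produces eight images. In every direction, one square is separated from the other two in all eight images. So for each $(\theta,u)$, the quantile is independent of at least one of the three choices, and the alternating sum of the eight features is zero. Each feature is thus an affine combination of the other seven.

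## 4. Consequences for the Kernel-based Algorithms

### 4.1 Kernel $k$-means

For the linear kernel, the cost of a cluster is its variance in feature space. We compare it with the cost of a true barycenter.

**Corollary 2.** *Let $R=\sum_i\lambda_iQ_{\mu_i}$ be a centroid of digital images that are not all homothetic. Then*
$$\sum_i\lambda_i\|Q_{\mu_i}-R\|^2<\inf_\eta\sum_i\lambda_iSW^2(\mu_i,\eta).$$

*Proof.* The difference of the two sides is $\inf_\eta\|Q_\eta-R\|^2$. If $Q_{\eta_n}\to R$, the second moments of $\eta_n$ are bounded, so a subsequence converges weakly to some $\eta$. The quantile functions then converge almost everywhere, and $R=Q_\eta$. This contradicts Theorem 4. ∎

### 4.2 Kernel PCA and kernel SVM

Principal components and SVM normal vectors are linear combinations of the data features. They are displayed by moving along a line through the data mean or the template.

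**Theorem 5.** *Let $R_0$ be a centroid of digital images $\mu_1,\dots,\mu_k$, and let $w$ be any linear combination of features of digital images. Suppose that $R_0+tw$ has a pre-image for at least five values of $t$. Then $\mu_1,\dots,\mu_k$ are homothetic, and $w=aR_0+\theta\cdot b$ for some $a\in\mathbb R$ and $b\in\mathbb R^d$.*

*Proof.* Let the values be $t_1<\dots<t_5$. Each slope of $(R_0+tw)(e_l,\cdot)$ is affine in $t$, positive at $0$, and nonnegative at $t_1$ and $t_5$. It is therefore positive at $t_2,t_3,t_4$. By Theorem 3, these three pre-images are digital images. The middle feature is a centroid of the other two, so by Theorem 4 all three are homothetic to one image $\eta$.

It follows that $R_0+tw=\alpha(t)Q_\eta+\theta\cdot b(t)$ for all $t$, with $\alpha$ and $b$ affine. In particular $R_0$ is consistent, so the $\mu_i$ are homothetic. Since $R_0$ has positive slopes, $\alpha(0)>0$, and the formula for $w$ follows. ∎

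Thus a mode of variation of digital images can be inverted on an interval only if it merely moves and rescales a single image.

## 5. Beyond Digital Images

We now allow arbitrary compactly supported measures. Call $\mu$ and $\nu$ *compatible* if $(1-t)Q_\mu+tQ_\nu$ is consistent for all $t\in[0,1]$. The endpoints of a geodesic are compatible. Expanding in $t$ shows that compatibility holds exactly when each mixed moment
$$M_{mn}(\theta)=\int_0^1Q_\mu(\theta,u)^mQ_\nu(\theta,u)^n\,du\tag{6}$$
is a homogeneous polynomial of degree $m+n$.

### 5.1 Typical distributions

Call $\mu$ *rigid* if every compatible $\nu$ satisfies $Q_\nu=\alpha Q_\mu+\theta\cdot b$ for some $\alpha\ge0$ and $b$.

**Theorem 6.** *Every finitely supported measure that is not supported on a line is rigid. The rigid measures contain a dense $G_\delta$ subset of the probability measures on $[0,1]^d$, in the weak topology.*

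*Proof.* Let $\mu$ have atoms $x_j$, and let $\nu$ be compatible with $\mu$. When the projections $\theta\cdot x_j$ are distinct, let $I_j$ be the interval on which $Q_\mu=\theta\cdot x_j$. Let $m_{jn}(\theta)$ be the average of $Q_\nu^n$ over $I_j$.

Integrating $Q_\nu^n\prod_{l\ne j}(Q_\mu-\theta\cdot x_l)$ and using (6) shows that $m_{jn}(\theta)\prod_{l\ne j}\theta\cdot(x_j-x_l)$ is a polynomial. As $m_{jn}$ is locally bounded, the linear factors can be cancelled one at a time. So $m_{jn}$ is a homogeneous polynomial of degree $n$. Write $m_{j1}=\theta\cdot y_j$. Monotonicity of $Q_\nu$ and Lemma 1 give $y_j=\alpha x_j+b$.

The variance $V_j=m_{j2}-m_{j1}^2$ is a nonnegative quadratic form. If $\theta\cdot x_j<\theta\cdot x_l$, then $\theta\cdot y_l-Q_\nu$ is bounded and nonnegative on $I_j$, with average $\alpha\,\theta\cdot(x_l-x_j)$. Letting $\theta$ approach $(x_l-x_j)^\perp$ shows that $V_j$ vanishes on this hyperplane. There are at least two distinct such hyperplanes, so $V_j=0$. Hence $\mu$ is rigid.

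For the second assertion, let $E_N$ be the set of $\mu$ that have a compatible $\nu$, supported in the closed ball of radius $N$, with $\|Q_\nu-\alpha Q_\mu-\theta\cdot b\|\ge1/N$ for all $\alpha\ge0$ and all $b$. These conditions pass to weak limits, so $E_N$ is closed by compactness. By the first assertion it has empty interior. Baire's theorem completes the proof. ∎

### 5.2 Geodesics and operator pencils

A *pencil* is a family $A(\theta)=\theta_1A_1+\theta_2A_2$, where $A_1$ and $A_2$ are bounded self-adjoint operators on a complex Hilbert space. Pencils describe all compatible pairs in the plane. The proof uses the classical wandering-subspace construction, which leads to similar pencils in the model theory of Agler and Young [1].

**Theorem 7.** *Compactly supported measures $\mu,\nu$ on $\mathbb R^2$ are compatible if and only if there are pencils $A,B$ and a unit vector $\xi$ such that, for all $\theta$ and all $m,n\ge0$,*
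$$A(\theta)B(\theta)=B(\theta)A(\theta),\qquad M_{mn}(\theta)=\langle A(\theta)^mB(\theta)^n\xi,\xi\rangle.$$

*Proof.* The formula implies (6). For the converse, identify $\theta\in\mathbb S^1$ with $z=\theta_1+i\theta_2$, and write $p=Q_\mu$ and $q=Q_\nu$. In complex $L^2(\mathbb S^1\times(0,1))$, let $H$ be the closure of the polynomials in $z^2$, $zp$ and $zq$. Put $W=H\ominus z^2H$. The spaces $z^{2j}W$, $j\in\mathbb Z$, are mutually orthogonal.

By compatibility, $z^{2j+m+n}M_{mn}$ has mean zero for $j\ge1$. So the constant function $\xi=1$ belongs to $W$.

Let $f\in W$. Then $zpf\in H$. Since $p$ is real, for all $h\in H$ we have
$$\langle zpf,z^4h\rangle=\langle f,z^2(zp)h\rangle=0.$$
Hence $zpf=Cf+z^2C'f$ for bounded operators $C,C'$ on $W$. For $g\in W$,
$$\langle C'f,g\rangle=\langle zpf,z^2g\rangle=\langle f,zpg\rangle=\langle f,Cg\rangle,$$
so $C'=C^*$. Thus $pf=\bar z\,Cf+z\,C^*f$. Define the pencil $A(\theta)=\bar zC+zC^*$, and define $B$ from $q$ in the same way.

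Apply a product of $m$ factors $A(\theta)$ and $n$ factors $B(\theta)$, in any order, to $f\in W$. The result is a finite sum $\sum_jz^jf_j$ with $f_j\in W$ and $j\equiv m+n\pmod2$. By induction, the same sum, read in $L^2$, equals $p^mq^nf$. Orthogonality determines the $f_j$ uniquely, so the order of the factors does not matter. For $f=\xi$, we also get $\langle f_j,\xi\rangle=\langle p^mq^n,z^j\rangle$. These are the Fourier coefficients of $M_{mn}$, which proves the formula. ∎

In other words, the slices of a geodesic are the spectral distributions of $(1-t)A(\theta)+tB(\theta)$ with respect to $\xi$. This is displacement interpolation with operators in place of particle coordinates. If all four operators $A_1,A_2,B_1,B_2$ commute, the spectral theorem gives an ordinary coupling that is monotone in every direction. By Lemma 1 this coupling is a homothety, possibly with $\alpha=0$, unless $\mu$ lies on a line. All other geodesics require noncommuting coordinates.

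### 5.3 Smooth densities with exact inversion

Compatibility does not assert that the intermediate pre-images are nonnegative. The next theorem achieves nonnegativity for a large class of matrix pencils.

**Theorem 8.** *Let $A,B$ be pencils of Hermitian matrices with $A(\theta)B(\theta)=B(\theta)A(\theta)$. Suppose that for $\theta\in\mathbb S^1$ the eigenvalues $a_1(\theta)<\dots<a_N(\theta)$ of $A(\theta)$ are simple and nonzero. Let $b_j(\theta)$ be the corresponding eigenvalues of $B(\theta)$, and put*
$$T_\chi(\theta,p)=p+\sum_j\chi\big(p/a_j(\theta)\big)\,b_j(\theta).$$
*There are a smooth compactly supported density $\rho$, an open interval $J\ni1$ and $\varepsilon>0$ with the following property. For every $\chi\in C_c^\infty(J)$ with $\|\chi\|_{C^4}<\varepsilon$, the function $T_\chi(\theta,Q_\rho(\theta,u))$ is the feature of a smooth compactly supported density.*

*Proof.* The functions $a_j$ and $b_j$ are smooth. Choose $J\subset(0,\infty)$ and $M$ so that, for each $\theta$, the intervals $a_j(\theta)J$ are disjoint and lie in $\{1/M<|p|<M\}$.

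Choose a smooth, nonincreasing, compactly supported function $\psi$ on $[0,\infty)$ with $\psi'<0$ on $[0,M^2]$ and $\psi(s)=cs^{-1/2}$ on $[M^{-2},M^2]$. Normalize it so that $f(p)=\psi(p^2)$ has integral one. Put
$$\rho(x)=-\frac1\pi\int_{\mathbb R}\psi'(|x|^2+y^2)\,dy.$$
This is a smooth density, positive for $|x|\le M$. Integration in polar coordinates shows that all its projections equal $f$.

For small $\varepsilon$, the map $T_\chi(\theta,\cdot)$ is an increasing diffeomorphism that equals the identity for $|p|\ge M$. Let $f+g(\theta,\cdot)$ be the push-forward of $f$ under this map. Then $g$ is smooth and vanishes for $|p|\ge M$.

On the $j$th interval, the substitution $p=sa_j(\theta)$ gives $f(p)\,|dp|=c\,ds/s$, independently of $j$ and $\theta$. Therefore
$$\int p^ng(\theta,p)\,dp=c\int_J\operatorname{tr}\big[(sA(\theta)+\chi(s)B(\theta))^n-(sA(\theta))^n\big]\frac{ds}s,$$
which is a homogeneous polynomial of degree $n$. It follows that $g(-\theta,-p)=g(\theta,p)$, because the two sides have the same moments. By Theorem 1, $g$ is the Radon transform of a smooth function $h$ supported in $|x|\le M$, and $\int h=0$.

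As $\varepsilon\to0$, we have $g(\theta,\cdot)\to0$ in $C^3$, uniformly in $\theta$ and $\chi$. The Fourier slice theorem gives $|\hat h(\zeta)|\le o(1)(1+|\zeta|)^{-3}$, so $h\to0$ uniformly. For small $\varepsilon$, the function $\rho+h$ is thus a probability density. Its projections are $f+g$, so its feature is $T_\chi(\theta,Q_\rho)$. ∎

The features in Theorem 8 depend affinely on $\chi$. For $B\ne0$ they form an infinite-dimensional convex set, and every centroid of them is an exact barycenter.

For explicit pencils, take
$$S(\theta)=I_m\otimes\begin{pmatrix}\theta_1&\theta_2\\ \theta_2&-\theta_1\end{pmatrix},\qquad A=G^*SG,\qquad B=G^{-1}S(G^*)^{-1}.$$
Here $A(\theta)B(\theta)=|\theta|^2I$, so the pencils commute. The eigenvalues of $A(\theta)$ are simple for every $G$ close to $\operatorname{diag}(1,1,2,2,\dots,m,m)$. The transport takes place near the curve $\det(p-A(\theta))=0$, whose degree $2m$ can be arbitrarily large.

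These examples have functions of one variable as parameters. No convex set of features can be much larger.

**Proposition 1.** *If $(Q_\mu+Q_\nu)/2$ has a pre-image, then*
$$SW^2(\mu,\nu)=\frac1d\sum_{l=1}^d\int_0^1\big(Q_\mu(e_l,u)-Q_\nu(e_l,u)\big)^2du.$$
*In particular, a member of a convex set of features is determined within that set by its $d$ coordinate marginals.*

*Proof.* Let $\eta$ be the pre-image. By the parallelogram law,
$$\int_0^1(Q_\mu-Q_\nu)^2\,du=\int(\theta\cdot x)^2\,d(2\mu+2\nu-4\eta).$$
This is a quadratic form in $\theta$, and its average over the sphere is its trace divided by $d$. ∎

## 6. Discussion

The positive definiteness and injectivity results of [8] are unaffected by this paper. Our results concern the further step of inverting the output of a linear method. For digital images, exact inversion of centroids and of modes of variation cannot be extended beyond translations and dilations. No other template or isometric feature map helps, since all such maps differ by an affine isometry. For smooth planar densities, exact inversion holds on infinite-dimensional families built from noncommuting matrices, although a typical distribution is rigid.

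Approximate reconstructions may still be useful, and we give no quantitative lower bound on their error. Two further questions remain open. The first is whether a digital image can be joined by a nontrivial geodesic to a distribution that is not a digital image. The second is what replaces the operator description in dimension three and higher.
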